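# A short proof of the concentration inequality for self-bounding functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an elementary proof, without entropy, of the sharp concentration inequality of Boucheron, Lugosi, and Massart. One application of the product rule handles both tails. The same computation gives Poisson-type tails for $(a,b)$-self-bounding functions, including nonmonotone submodular functions.

## 1 Introduction

Many functions of independent random variables obey the same Chernoff bounds as a Poisson variable with the same mean. Boucheron, Lugosi, and Massart [3] proved this for the class now called *self-bounding functions*, which includes configuration functions and VC entropies. Bounds of this kind have been obtained by

(1) the entropy method of Ledoux [11] and Massart [12], used in [3] and developed in McDiarmid and Reed [14], Maurer [13], and [4], [5];

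(2) correlation inequalities, see Chekuri, Vondrák, and Zenklusen [7], who treat monotone submodular functions of Bernoulli variables;

(3) Chatterjee's exchangeable pairs [6], see Paulin [15], who allows weak dependence but treats a smaller class of functions and obtains weaker bounds.

To our knowledge, only the first has given the full theorem. That proof combines the tensorization inequality for entropy with a variational formula to obtain a modified logarithmic Sobolev inequality. A convexity estimate then leads to a differential inequality, singular at the origin, which is solved by comparison.

This note gives a proof that needs none of these steps. We interpolate between $c^Z$ and its mean by resampling coordinates, and differentiate along the interpolation. The only tools are Fubini's theorem, the product rule, and Markov's inequality. Section 2 states the theorem and credits the ideas borrowed from earlier work. Section 3 records an extension that comes from the same computation. The complete proof is in the Appendix, which quotes no outside result and may be read directly after the statement.

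## 2 The inequality for self-bounding functionals

Let $X_1,\ldots,X_n$ be independent random variables, each with values in an arbitrary measurable space. Let $Z$ be a measurable function of $(X_1,\ldots,X_n)$ with values in $[0,\infty)$. For each $i$, let $Z^{(i)}$ be a measurable function of $(X_j)_{j\ne i}$. Relations between random variables are meant almost surely. Put $h(u)=(1+u)\log(1+u)-u$ for $u>-1$, and $h(-1)=1$.

The following statement contains Theorem 1 of [3], its stronger version (Theorem 6), and the exponential moment bound (18) of that paper.

**Theorem 1** *Suppose that*

$$0\le Z-Z^{(i)}\le 1\quad\text{for all } i, \tag{1}$$

*and*

$$\sum_{i=1}^n\bigl(Z-Z^{(i)}\bigr)\le Z. \tag{2}$$

*Then, with $v=\mathbb E[Z]$,*

$$\mathbb E\bigl[c^Z\bigr]\le e^{(c-1)v}\quad\text{for all } c>0. \tag{3}$$

*Apart from the trivial case $v=0$, in which $Z=0$, it follows that*

$$\mathbb P[Z\ge v+t]\le e^{-v\,h(t/v)}\quad\text{for } t>0, \tag{4}$$

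$$\mathbb P[Z\le v-t]\le e^{-v\,h(-t/v)}\quad\text{for } 0<t\le v. \tag{5}$$

**Remarks.** 1. No integrability assumption is needed. By (1), replacing one coordinate by an independent copy changes $Z$ by at most $1$. Replacing all of them in turn gives an independent copy $Z'$ of $Z$ with $|Z-Z'|\le n$. Hence $Z$ is bounded.

2. A Poisson variable with mean $v$ satisfies $\mathbb E[Zc^Z]=cv\,\mathbb E[c^Z]$. The proof shows that under (1) and (2) this identity survives as an inequality (Lemma 1). That inequality can also be deduced from the output of the entropy method, namely (16) and (18) in [3]. Our contribution is its direct proof.

3. Several ingredients are borrowed. Passing from a bound on $\mathbb E[Zc^Z]$ to tail bounds is standard for size-bias couplings, see Ghosh and Goldstein [9] and Arratia and Baxendale [1]. Estimating a covariance by gradual resampling appears in Bobkov, Götze, and Houdré [2], Houdré and Privault [10], and Chatterjee [6]. The closest relative of our use of (2) is a lemma of Feldman, Kothari, and Vondrák [8]: on the uniform discrete cube, the noise operator lowers a self-bounding function by at most a controlled factor.

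## 3 $(a,b)$-self-bounding functions

This section is not needed for Theorem 1. It applies the argument of the Appendix to a wider class, introduced by McDiarmid and Reed [14].

**Definition 1** *Let $a>0$ and $b\ge0$. The variable $Z$ is $(a,b)$-self-bounding if (1) holds and*

$$\sum_{i=1}^n\bigl(Z-Z^{(i)}\bigr)\le aZ+b.$$

For $a\ge1/3$, the upper-tail bound obtained in [4] is $\exp[-t^2/(2w+(a-1/3)t)]$, where $w=a\mathbb E[Z]+b$. The next result improves on it for every $a>1$, and its exponent grows like $t\log t$.

**Theorem 2** *If $Z$ is $(a,b)$-self-bounding, then $Y=(aZ+b)/a^2$ satisfies (3), (4), and (5) with $v=\mathbb E[Y]$. In particular, if $w=a\mathbb E[Z]+b>0$, then for all $t>0$,*

$$\mathbb P\bigl[Z\ge\mathbb E[Z]+t\bigr]\le\exp\left[-\frac{w}{a^2}\,h\left(\frac{at}{w}\right)\right].$$

**Proof.** Adding $b/a$ to $Z$ and to every $Z^{(i)}$, we may assume that $b=0$ and $Y=Z/a$. In the proof of Lemma 1, condition (2) enters only at the last step of (8), which now gives $sm'(s)\le am(s)$. Thus $m(s)/s^a$ is nonincreasing, so

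$$\mathbb E[Zc^Z]\le c^a\,\mathbb E[Z]\,\mathbb E[c^Z]\quad\text{for } c>1,$$

with the reverse inequality for $0<c<1$. Since $c^Z=(c^a)^Y$, this is the conclusion of Lemma 1 for $Y$, with $c^a$ in place of $c$. The proof of Theorem 1 applies to any bounded nonnegative variable satisfying that conclusion. $\square$

SUBMODULAR FUNCTIONS. Let $Z=f(X_1,\ldots,X_n)$, where $f:\{0,1\}^n\to[0,\infty)$ is submodular and changes by at most $1$ when one coordinate is flipped. Then $Z$ is $(2,0)$-self-bounding by Vondrák [16, Lemma 2.4]. Theorem 2 gives, for all $\delta>0$,

$$\mathbb P\bigl[Z\ge(1+\delta)\mathbb E[Z]\bigr]\le\left(\frac{e^\delta}{(1+\delta)^{1+\delta}}\right)^{\mathbb E[Z]/2}.$$

For nonmonotone $f$, the bound in [16, Corollary 3.4] decays only exponentially in $\delta$, and that note leaves open whether the loss is necessary. The inequality above shows that it is not.

## Appendix: Proof of Theorem 1

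Write $\mathbb E_i$ for integration with respect to $X_i$ alone, and $I$ for the identity operator. Then $\mathbb E_i\mathbb E_i=\mathbb E_i$. By independence and Fubini's theorem, the $\mathbb E_i$ commute and $\mathbb E_1\cdots\mathbb E_n=\mathbb E$. All random variables below are bounded, by Remark 1.

**Lemma 1** *Under (1) and (2),*

$$\mathbb E[Zc^Z]\le cv\,\mathbb E[c^Z]\quad\text{for } c>1,$$

*and the reverse inequality holds for $0<c<1$.*

**Proof.** Fix a positive $c\ne1$ and put $G=c^Z$. For $s$ between $1$ and $c$, define

$$A_i=\frac{s-1}{c-1}\,I+\frac{c-s}{c-1}\,\mathbb E_i,\qquad A_i'=\frac{dA_i}{ds}=\frac{I-\mathbb E_i}{c-1},\qquad G_s=A_1\cdots A_nG.$$

These operators commute. Each $A_i$ is a convex combination of $I$ and $\mathbb E_i$, so it preserves inequalities. In particular $G_s\ge0$. At the endpoints, $G_1=\mathbb E[G]$ and $G_c=G$.

If $c>1$, condition (1) gives $G\le c^{Z^{(i)}+1}\le c\,\mathbb E_iG$. If $c<1$, both inequalities are reversed. In either case,

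$$A_iG-sA_i'G=\frac{c\,\mathbb E_iG-G}{c-1}\ge0. \tag{6}$$

By the product rule,

$$\frac{dG_s}{ds}=\sum_{i=1}^nH_i,\qquad\text{where } H_i=\Bigl(\prod_{j\ne i}A_j\Bigr)A_i'G. \tag{7}$$

Applying $\prod_{j\ne i}A_j$ to (6) gives $sH_i\le G_s$. Also $\mathbb E_iH_i=0$, because $\mathbb E_iA_i'=0$. As $Z^{(i)}$ does not depend on $X_i$, this implies $\mathbb E[Z^{(i)}H_i]=0$.

The polynomial $m(s)=\mathbb E[ZG_s]$ therefore satisfies

$$s\,m'(s)=\sum_{i=1}^n\mathbb E\bigl[(Z-Z^{(i)})\,sH_i\bigr]\le\sum_{i=1}^n\mathbb E\bigl[(Z-Z^{(i)})\,G_s\bigr]\le m(s), \tag{8}$$

where the first inequality uses $Z-Z^{(i)}\ge0$, and the second uses (2) and $G_s\ge0$. Hence $m(s)/s$ is nonincreasing on the interval with endpoints $1$ and $c$. Its value at $1$ is $v\,\mathbb E[c^Z]$, and its value at $c$ is $\mathbb E[Zc^Z]/c$. Comparing the two proves both assertions. $\square$

**Proof of Theorem 1.** The function $c\mapsto\log\mathbb E[c^Z]-(c-1)v$ vanishes at $c=1$ and has derivative

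$$\frac{\mathbb E[Zc^Z]}{c\,\mathbb E[c^Z]}-v.$$

By Lemma 1, this derivative is nonnegative for $c<1$ and nonpositive for $c>1$. So the function is largest at $c=1$, which is (3).

For (4), take $c=1+t/v$. For (5) with $t<v$, take $c=1-t/v$. In both cases the event in question is $\{c^Z\ge c^{cv}\}$. By Markov's inequality and (3), its probability is at most

$$c^{-cv}e^{(c-1)v}=e^{-v\,h(c-1)}.$$

Finally, (5) with $t=v$ follows by letting $c\downarrow0$ in $\mathbb P[Z=0]\le\mathbb E[c^Z]\le e^{(c-1)v}$. $\square$
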